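# The Competitive Ratio of Gittins Indices with Time-Varying Discount Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gittins index policy minimizes discounted Bayesian regret for every collection of independent priors. Farias and Gutin (2022) turn it into an anytime algorithm by using the discount factor $1-1/t$ at time $t$ and an optimistic $K$-step approximation of the index. We determine how much of the optimality survives. Our measure is the competitive ratio: the worst case, over independent priors and horizons up to $T$, of Bayesian regret divided by optimal Bayesian regret. For the discount factor $1-1/t$, the ratio is $\Theta(\log T)$ with exact indices and $T/K+O(\log T)$ with lookahead $K$. No deterministic, prior-independent schedule of discount factors and lookaheads has a ratio below $(1-o(1))\log T/\log\log T$, even on two-armed Beta-Bernoulli problems. An explicit schedule attains this bound, constant included, for any number of arms. Up to a factor of three, and with many arms, the lower bound extends to every posterior-based index rule that is equivariant under affine changes of the reward scale. Finally, for every schedule we construct one two-armed problem with bounded rewards on which the optimal regret is bounded and the regret of the schedule is not.

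**Keywords:** multiarmed bandits • Gittins index • Bayesian regret • competitive analysis

## 1. Introduction

In the Bayesian multiarmed bandit problem, a decision maker holds independent priors on several arms and pulls one arm in each period. If rewards are discounted at a fixed rate, it is optimal to pull an arm with the largest Gittins index (Gittins 1979). This holds for all priors and any number of arms, and it involves no asymptotics.

Often no discount factor or horizon is given, and an *anytime* algorithm is wanted. Farias and Gutin (2022) obtain one by making two changes to the Gittins policy. They let the discount factor grow as $1-1/t$. They also replace the index by an optimistic Gittins index (OGI), computed as if the arm's mean would be announced after $K$ more pulls. For Bernoulli arms with uniform priors, their algorithm meets the bound of Lai and Robbins (1985) for every finite $K$. For the priors of Lai (1987), they bound the Bayesian regret of a doubling version with exact indices by $O(\log^4T)$, which is a factor $\log^2T$ above the optimum.

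These guarantees concern particular priors, which leaves two questions.

1. Loss from the two changes: For arbitrary priors, by what factor can the algorithm's regret exceed the optimum?
2. Room for improvement: Can another schedule, or another index, make this factor a constant?

There is reason to expect a constant. Anytime index rules achieve one when the objective is total reward (Goel et al. 2009), and also when it is the number of suboptimal pulls (Sellke and Valiant 2026). We show that regret behaves differently. Our contributions are as follows.

1. The Discount Factor $1-1/t$: With exact indices, the competitive ratio up to time $T$ lies between $1.67\log(T/2)$ and $2\log T+1$. With lookahead $K$, it is $T/K+O(\log T)$ (Theorem 1). At a fixed discount factor $\gamma$, the worst-case factor lost to the lookahead is exactly $1/(1-\gamma^K)$ (Theorem 2).
2. The Best Schedule: Among deterministic, prior-independent schedules, the optimal ratio is $(1+o(1))\log T/\log\log T$. The lower bound needs only two Beta-Bernoulli arms. For nondecreasing discount factors, it also holds on many-armed problems with a common prior (Theorem 3).
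3. Other Indices: Every affinely equivariant index rule, even a randomized one, has ratio at least $(1/3-o(1))\log T/\log\log T$ when the number of arms is unrestricted (Theorem 4). Gittins indices with the right schedule are therefore asymptotically within a factor of three of the best such rule.
4. A Single Hard Problem: The hard priors above depend on $T$. For each schedule, we also give one fixed problem on which its regret diverges while the optimal regret is at most $1/2$ (Theorem 5).

The mechanism behind the lower bounds for schedules is simple. Suppose the regret per period of the current arm decays like $1/t$, and a rival arm can be tested at a one-time cost. Over the next $t$ periods, staying always looks cheaper than testing. The test is therefore never made, and the cost of staying sums to order $\log T$.

### 1.1. Relevant Literature

**1.1.1. Bayesian Regret and Gittins Indices.** Lai (1987) identifies the $\log^2T$ growth of optimal Bayesian regret under regular priors, and Atsidakou et al. (2023) give finite-time bounds of that order. Chang and Lai (1987) and Russo (2021) relate Gittins indices to confidence bounds. Lattimore (2016) and Kaufmann (2018) study finite-horizon indices, and Besson and Kaufmann (2018) study the cost of restarting a fixed-horizon algorithm. The closest result to ours is Proposition 1 of Farias and Gutin (2022). We borrow from its proof the comparison with a policy that discards its data.

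**1.1.2. Multiplicative Guarantees.** Goel et al. (2009) show that Gittins indices with a time-dependent discount factor earn a constant fraction of the optimal reward at all horizons at once. Guha and Munagala (2013) give reward guarantees in many related models. A guarantee of this kind allows linear regret. Sellke and Valiant (2026) prove a conjecture of Guha and Munagala (2014): Thompson sampling makes at most twice the optimal expected number of suboptimal pulls. Theorem 4 shows that no equivariant index rule has such a guarantee once pulls are weighted by their gaps. Gore and Kalyanakrishnan (2026) study limits of local indices for frequentist regret.

**1.1.3. Techniques.** The OGI is an information relaxation in the sense of Brown et al. (2010). Our Lemma 2 has the form of the relaxed Bellman inequalities of receding-horizon control (Grüne and Rantzer 2008). Theorem 4 uses the boxes of Weitzman (1979), arranged as a sequence of upgrades like those in online capital investment (Azar et al. 1999).

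### 1.2. Structure of the Paper

Section 2 gives the model. Section 3 develops an upper bound and a hard example and applies them to the algorithm of Farias and Gutin. Section 4 treats arbitrary schedules and index rules. Section 5 gives the single hard problem, and Section 6 lists open questions. Deferred proofs are in the appendices.

## 2. Model and Preliminaries

### 2.1. Arms

A *problem* has $A\ge2$ arms. The reward distribution of each arm is drawn from that arm's prior, independently of the other arms. Given these distributions, all rewards are independent, and those of arm $i$ have mean $\mu_i$. We assume only that rewards are integrable under the prior. Different arms may have different priors.

The *state* of an arm is the posterior on its reward distribution, and $\mathbf y_t$ is the tuple of states just before time $t$. We write $\Delta_i=\max_j\mu_j-\mu_i$. Logarithms are natural unless a base is shown.

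### 2.2. Policies and the Competitive Ratio

A policy $\pi$ chooses the arm $\pi_t$ from past observations, possibly at random. Let
$$\mathrm{Regret}(\pi,T)=\mathsf E\sum_{t=1}^T\Delta_{\pi_t},\qquad \mathrm{Regret}^*(T)=\inf_\pi \mathrm{Regret}(\pi,T).$$
An algorithm specifies a policy for every problem. Its *competitive ratio* $\rho(\pi,T)$ is the infimum of all $\rho\ge1$ such that
$$\mathrm{Regret}(\pi,t)\le\rho\,\mathrm{Regret}^*(t)\quad\text{for every problem and every }t\le T.$$
We write $\rho_{\rm B}$ for this quantity restricted to two-armed Beta-Bernoulli problems. We write $\rho_{\rm C}$ for its restriction to problems whose arms have a common prior. Both are at most $\rho$.

### 2.3. Optimistic Gittins Indices and Schedules

Fix a horizon $H\in[1,\infty)$ and a lookahead $K\in\mathbb N\cup\{\infty\}$. Put
$$\gamma=1-1/H,\qquad D=\sum_{0\le s<K}\gamma^s=H(1-\gamma^K).$$
For an arm in state $y$, define
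$$W_y(\lambda)=\sup_{1\le\tau\le K}\mathsf E_y\Big[\sum_{s=0}^{\tau-1}\gamma^s(\mu-\lambda)+\mathbb 1\{\tau=K\}\,\gamma^KH(\mu-\lambda)^+\Big],\tag{1}$$
where $\tau$ is a stopping time for the arm's rewards and $\gamma^\infty=0$. The function $W_y$ is continuous and strictly decreasing. Its zero is the OGI of Farias and Gutin (2022, Equation (3)), and for $K=\infty$ it is the Gittins index. Directly from (1),
$$W_y(\lambda)\le \mathsf E_y[\mu-\lambda]+(H-1)\,\mathsf E_y(\mu-\lambda)^+.\tag{2}$$

A *schedule* is a deterministic sequence $(H_t,K_t)$ that does not depend on the problem. At time $t$, its policy pulls an arm with the largest OGI for these parameters, breaking ties arbitrarily. We write $\gamma_t$ and $D_t$ for the corresponding values of $\gamma$ and $D$. The algorithm of Farias and Gutin has $H_t=t$ and $K_t=K$.

### 2.4. The Index Theorem

We use the index theorem in the following form (Gittins 1979, Varaiya et al. 1985). Suppose the arms are independent processes that advance only when pulled and whose discounted absolute rewards have finite expected sum. Then any policy that always pulls an arm of largest Gittins index maximizes expected discounted reward.

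## 3. The Competitive Ratio of the OGI Algorithm

### 3.1. An Upper Bound for Every Prior

In the *relaxed problem* started at $\mathbf y$, the mean of each arm is announced after its $K$th pull. Let $L(\mathbf y;H,K)$ be the optimal value of $\mathsf E\sum_{s\ge1}\gamma^{s-1}\Delta_{\pi_s}$ in this problem. Then $L(H):=L(\mathbf y_1;H,\infty)$ is the optimal discounted regret of the original problem.

**Lemma 1.**

(a) *Under any policy, $\mathsf E L(\mathbf y_t;H,K)\le L(H)$.*

(b) *If $H\le H'$, then $L(\mathbf y;H',K)\le (H'/H)L(\mathbf y;H,K)$.*

(c) *For every $T$, $L(H)\le\max\{1,H/T\}\,\mathrm{Regret}^*(T)$.*

The OGI policy plans for an announcement that never arrives. The next lemma bounds the cost of postponing it by one pull.

**Lemma 2.** *Suppose arm $i$ has the largest OGI at $\mathbf y$, and let $\mathbf y'$ be the state after it is pulled. Then*
$$\mathsf E_{\mathbf y}\Delta_i+\gamma\,\mathsf E_{\mathbf y}L(\mathbf y';H,K)\le(\gamma+1/D)\,L(\mathbf y;H,K).$$

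Both lemmas are proved in Appendix A.

**Proposition 1.** *Let $K_t=K$, let $H_t$ be nondecreasing, and put $H_0=1$. On every problem,*
$$\mathrm{Regret}(\pi,T)\le\sum_{t=1}^T\Big(\frac1{D_t}+1-\frac{H_{t-1}}{H_t}\Big)L(H_t).$$

**Proof.** Let $\ell_t=\mathsf EL(\mathbf y_t;H_t,K)$. Lemmas 2 and 1(b) give
$$\mathsf E\Delta_{\pi_t}\le\Big(\frac{H_t-1}{H_t}+\frac1{D_t}\Big)\ell_t-\frac{H_t-1}{H_{t+1}}\,\ell_{t+1}.\tag{3}$$
Sum over $t\le T$ and drop the term in $\ell_{T+1}$. The coefficient of $\ell_t$ is the nonnegative weight in the statement. Finally, $\ell_t\le L(H_t)$ by Lemma 1(a). □

### 3.2. A Hard Beta-Bernoulli Problem

For $a\ge0$ and $\kappa>0$, let
$$r(t)=\frac{\kappa}{a+t+1}.$$
Give arm 1 the prior $\mathrm{Beta}(a+2,\kappa\varepsilon)$ and arm 2 the prior $\mathrm{Beta}(\varepsilon,\varepsilon^2)$. For small $\varepsilon$, the $t$th pull of arm 1 costs about $\varepsilon r(t)$. The first pull of arm 2 costs about $\varepsilon$ and essentially reveals its mean.

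**Lemma 3.** *Suppose a schedule satisfies*
$$\sum_{0\le s<K_t}\gamma_t^s\,r(t+s)<1\quad\text{for all }t\le T.\tag{4}$$

(a) *On the problem above, as $\varepsilon\to0$, we have $\mathsf E\Delta_{\pi_t}\ge(1-o(1))\varepsilon r(t)$ for each $t\le T$, and $\mathrm{Regret}^*(T)\le(1+o(1))\varepsilon$. Hence $\rho_{\rm B}(\pi,T)\ge\sum_{t\le T}r(t)$.*

(b) *If $\zeta:=\sqrt{r(1)}<1$, then $\rho_{\rm C}(\pi,T)\ge\frac{1-\zeta}{1+\zeta}\sum_{t\le T}r(t)$.*

The proof is in Appendix B. To check (4), define the increasing function
$$G(B)=\int_0^\infty\frac{e^{-u}}{u+1/B}\,du.$$
Splitting the integral at $u=1$ gives $G(B)\le1+\log(1+B)$. Also, $G(1)=0.5963\ldots$ is the Euler-Gompertz constant, so $1/G(1)>1.67$. For $n>0$, the substitution $x=e^{-u/n}$ gives
$$\sum_{s\ge0}\frac{\gamma^s}{n+1+s}=\int_0^1\frac{x^n\,dx}{1-\gamma x}=\int_0^\infty\frac{e^{-u}\,du}{n(e^{u/n}-\gamma)}<G(H/n).$$
Take $n=a+t$. If $H_t\le B(a+t)$ for all $t\le T$, then (4) holds with $\kappa=1/G(B)$, whatever the lookaheads. In that case
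$$\sum_{t\le T}r(t)\ge\frac{1}{G(B)}\log\frac{T}{a+2}.\tag{5}$$

### 3.3. The Cost of the Schedule and of the Lookahead

**Theorem 1.** *Let $H_t=t$ and $K_t=K\in\mathbb N\cup\{\infty\}$. For every $T$,*
$$\max\Big\{\frac TK,\ 1.67\log\frac T2\Big\}\le\rho_{\rm B}(\pi,T)\le\rho(\pi,T)\le\frac TK+2\log T+1.$$
*Moreover, $\rho_{\rm C}(\pi,T)\ge1.67\log T$ for all large $T$.*

**Proof.** We have $1/D=1/H+\gamma^K/D\le1/H+1/K$. The weight in Proposition 1 is therefore $1$ at $t=1$ and at most $2/t+1/K$ afterward. By Lemma 1(c), $L(t)\le\mathrm{Regret}^*(T)$ for $t\le T$. This proves the upper bound at horizon $T$, and the same argument applies at each earlier horizon.

With $a=0$ and $B=1$, Lemma 3(a) and (5) give the logarithmic lower bound. With $a=\log T$ and $B=1$, Lemma 3(b) and (5) give the bound on $\rho_{\rm C}$. For finite $K$, take $\kappa=(a+1)/K$. Then $r(t)<1/K$, so (4) holds, and $\sum_{t\le T}r(t)\to T/K$ as $a\to\infty$. □

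The bound $T/K$ did not use the discount factors. It applies to every schedule with $K_t\le K$ for $t\le T$, so a polylogarithmic ratio requires a nearly linear lookahead.

The doubling policy of Farias and Gutin has $H_t=2^{\lfloor\log_2t\rfloor}$ and $K=\infty$. Its weights in Proposition 1 sum to at most $1+\frac32\log_2T$. This improves their $O(\log^4T)$ bound to $O(\log^3T)$. By Lemma 3 and (5), the remaining factor $\log T$ is necessary for general priors. We do not claim that it is necessary for Lai's priors.

At a fixed discount factor, the cost of optimism can be found exactly.

**Theorem 2.** *Let $H_t=H$ and $K_t=K$. On every problem,*
$$\mathsf E\sum_{t\ge1}\gamma^{t-1}\Delta_{\pi_t}\le\frac{L(H)}{1-\gamma^K}.$$
*For every $H$ and $K$, the factor is best possible, even on two-armed Beta-Bernoulli problems.*

**Proof.** Inequality (3) now reads $\mathsf E\Delta_{\pi_t}\le\ell_t-\gamma\ell_{t+1}+\gamma^K\ell_t/D$. Multiply by $\gamma^{t-1}$, sum, and use $\ell_t\le L(H)$. The result is at most $(1+\gamma^KH/D)L(H)=L(H)/(1-\gamma^K)$.

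For tightness, apply Lemma 3(a) with $\kappa=(a+1)/D$ and $T\ge H$. By Lemma 1(c), $L(H)\le(1+o(1))\varepsilon$. Any valid factor is thus at least $\sum_{t\le T}\gamma^{t-1}r(t)$. Letting $a\to\infty$ and then $T\to\infty$ gives $H/D=1/(1-\gamma^K)$. □

## 4. Analysis of Arbitrary Schedules

A schedule can escape the example of Section 3.2 by making $H_t$ much larger than $t$. It then explores too much on other problems. Balancing the two effects gives the optimal ratio.

**Theorem 3.**

(a) *For every schedule and every $T$, the ratio $\rho=\rho_{\rm B}(\pi,T)$ satisfies $\rho\,(1+\log(1+\rho))\ge\log(T/2)$. Consequently,*
$$\rho_{\rm B}(\pi,T)\ge(1-o(1))\frac{\log T}{\log\log T}.$$
*If $H_t$ is nondecreasing, this asymptotic bound also holds for $\rho_{\rm C}$.*

(b) *Let $b_j=2+j/\log^2(j+2)$ and $h_k=b_1\cdots b_k$. Let $k(t)$ be the least $k\ge1$ with $h_k\ge t\log(k+2)$. The schedule $H_t=h_{k(t)}$, $K_t=\infty$ satisfies*
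$$\rho(\pi,T)\le(1+o(1))\frac{\log T}{\log\log T}.$$

**Proof.** We use the following limit on the horizons, proved in Appendix C.

**Lemma 4.** *Every schedule satisfies $H_t\le t\rho_{\rm B}(\pi,T)$ for $t\le T$. If $H_t$ is nondecreasing, then also $H_t\le8t\rho_{\rm C}(\pi,T)$ whenever $2\rho_{\rm C}(\pi,T)\le t\le T/2$.*

(a) We may assume $\rho<\infty$. By Lemma 4, inequality (5) applies with $a=0$ and $B=\rho$. Lemma 3(a) then gives $\rho\,G(\rho)\ge\log(T/2)$, which implies the first claim.

For $\rho_{\rm C}$, we may assume $\rho_{\rm C}(\pi,T)\le\log T$. Let $a=\lceil2\log T\rceil$ and $B=8\log T$. For large $T$ and $t\le T/4$, Lemma 4 gives $H_t\le H_{a+t}\le B(a+t)$. Apply Lemma 3(b) and (5) at the horizon $\lfloor T/4\rfloor$. Because $r(1)\to0$ and $G(B)\le(1+o(1))\log\log T$, the claim follows.

(b) At most $h_k/\log(k+2)$ periods use the horizon $h_k$. Their weights in Proposition 1 sum to at most $1+1/\log(k+2)$, which is less than $2$.

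Fix $t\le T$ and let $m=k(t)$. Minimality of $m$ gives $h_m\le t\,b_m\log(m+2)$. Also, $\sum_{k\le m}h_k\le2h_m$. By Lemma 1(c), the regret at time $t$ is at most $\mathrm{Regret}^*(t)$ times
$$\sum_{k\le m}\Big(1+\frac1{\log(k+2)}\Big)\Big(1+\frac{h_k}t\Big)\le m+\sum_{k\le m}\frac1{\log(k+2)}+4b_m\log(m+2)=m+o(m).$$
Finally, $\log h_m\sim m\log m$ and $h_m\le Tb_m\log(m+2)$. Hence $m\le(1+o(1))\log T/\log\log T$. □

### 4.1. Generalization to Other Index Rules

An *index rule* assigns a probability law on $\mathbb R$ to each triple consisting of a time, a pull count and an arm state. In each period, every arm draws an index from its law, independently of all other draws. An arm with the largest index is pulled.

The rule is *equivariant* if transforming an arm's rewards by $x\mapsto\alpha x+\beta$, with $\alpha>0$, transforms the law of its index by the same map. Every schedule defines such a rule. So do Thompson sampling, posterior quantiles of the mean at time-dependent levels in $(0,1)$, and finite-horizon Gittins indices with time-dependent horizons.

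**Theorem 4.** *Every equivariant index rule satisfies*
$$\rho(\pi,T)\ge\Big(\frac13-o(1)\Big)\frac{\log T}{\log\log T},$$
*where the $o(1)$ term does not depend on the rule.*

**Proof.** Assume $\rho=\rho(\pi,T)<\infty$. Fix $\eta\in(0,1]$ and set
$$n=\lfloor(1+\eta)\rho\rfloor+1,\qquad b=\lceil25n\rho^2/\eta\rceil .$$
We show that $T<b^n$. Since $n\log b\sim3(1+\eta)\rho\log\rho$ as $\rho\to\infty$ and $\eta$ is arbitrary, this proves the theorem. Suppose instead that $T\ge b^n$. Choose $\varepsilon\in(0,1/2]$ with $n(1-\varepsilon)^2>(1+\eta)\rho$.

*Step 1: Boxes.* An $(m,c)$-*box* is an arm that pays the same reward at every pull. With probability $1-\varepsilon$ it is *good* and pays $m$. Otherwise it is *bad* and pays $m-c/\varepsilon$. Its first pull *opens* it.

An arm known to pay a constant has that constant as its index, because the law of its index is invariant under all rescalings about the constant. All unopened boxes are affine images of one another. At time $t$, an unopened box therefore has an index distributed as $m-c\xi_t$, where the law of $\xi_t$ does not depend on $(m,c)$. Let $x_t\ge-\infty$ be the essential infimum of $\xi_t$.

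Each problem below consists of an arm known to pay $0$ and $N$ independent copies of each listed box. Almost surely, no unopened copy has an index above $m-cx_t$. While all copies are unopened, their largest index exceeds any fixed number below $m-cx_t$ with probability tending to one as $N\to\infty$. Lower bounds on regret are understood in this limit. For a deterministic rule, $N=1$ suffices.

*Step 2: The size of $x_t$.* We claim that for $t\le T$,
$$\frac1{2\rho t}\le\min_{s\le t}x_s\le\frac{4\rho}t.\tag{6}$$

Take $(d,1)$-boxes with $0<d<1$ and $d>x_t$. Some copy is opened by time $t$. The first one opened is bad with probability $\varepsilon$, so the regret is at least $\varepsilon(1/\varepsilon-d)\ge1/2$. Always pulling the known arm has regret at most $td$. Thus $d\ge1/(2\rho t)$ for every such $d$. This forces $x_t\ge1/(2\rho t)$ for each $t\le T$, which gives the left inequality.

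Now take $(d,1)$-boxes with $0<d<\min_{s\le t}x_s$. No copy is opened by time $t$, so the regret is at least $td/2$. Compare with the policy that opens copies until it finds a good one or runs out, and then pulls a best arm. It opens at most $\varepsilon/(1-\varepsilon)$ bad copies on average, each with gap at most $1/\varepsilon$. Its regret is thus at most $2$. Hence $d\le4\rho/t$, which gives the right inequality.

*Step 3: A sequence of upgrades.* For $1\le k\le n$, let $u_k=\min_{s\le b^k}x_s$, attained at a time $t_k\le b^k$. By (6),
$$u_{k+1}/u_k\le8\rho^2/b<\eta/(3n).$$
Let type $k$ be the $(m_k,c_k)$-box with
$$m_k=3(u_1+\dots+u_k),\qquad c_k=1+\eta k/n,$$
and put $m_0=0$. We have $m_n\le\frac92u_1\le18\rho/b\le1$, so every bad box pays a negative reward.

Two comparisons determine the rule's behavior. First, for $j>k$ and $t\le b^k$,
$$m_j-m_k\le3(j-k)u_{k+1}<(j-k)\eta u_k/n\le(c_j-c_k)x_t .$$
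Up to time $b^k$, therefore, no type above $k$ is opened before type $k$. Second,
$$m_k-c_kx_{t_k}\ge m_k-2u_k>m_{k-1}.$$
The known arm and all boxes of type below $k$, opened or not, have index at most $m_{k-1}$. So if no box of type $k$ is opened before time $t_k$, one is opened at time $t_k$.

The rule thus opens a box of every type by time $b^n$. The first box of each type is bad with probability $\varepsilon$, and its gap is then at least $1/\varepsilon-1$. Hence $\mathrm{Regret}(\pi,b^n)\ge n(1-\varepsilon)$.

Compare with the policy that opens boxes in decreasing order of type and keeps the first good one. If there is none, it keeps the known arm. The arm it keeps is a best arm. It opens at most $\varepsilon/(1-\varepsilon)$ bad boxes on average. When it opens one of type $k$, all higher types are bad, so the gap is at most $c_k/\varepsilon\le(1+\eta)/\varepsilon$. Therefore $\mathrm{Regret}^*(b^n)\le(1+\eta)/(1-\varepsilon)$.

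It follows that $\rho\ge n(1-\varepsilon)^2/(1+\eta)>\rho$, a contradiction. □

### 4.2. The Source of the Loss

The unbounded factor arises from requiring an equivariant index rule to be good at all horizons. Neither requirement alone costs more than a constant.

If only the horizon $T$ matters, take $H_t=T$ and $K=\infty$. Proposition 1 and Lemma 1(c) bound the regret by $2\,\mathrm{Regret}^*(T)$.

If arbitrary policies are allowed, the standard device of doubling the optimal cost applies (Chrobak and Kenyon-Mathieu 2006). Let $T_k$ be the largest $t\le T$ with $\mathrm{Regret}^*(t)\le2^k\mathrm{Regret}^*(1)$. Run near-optimal policies for the horizons $T_0,T_1,\dots$ in turn, each from scratch. For $T_{k-1}<t\le T_k$, the regret is at most $2^{k+1}\mathrm{Regret}^*(1)\le4\,\mathrm{Regret}^*(t)$. The epochs of this policy depend on the priors of all arms jointly, which an index cannot see.

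## 5. A Single Hard Problem

In Lemma 3, the priors depend on $T$ and both regrets are small. The next result shows that an additive allowance, even one that depends on the problem, does not restore a constant factor.

**Theorem 5.** *Given a schedule, let $n_1=2$ and $n_{k+1}=2\lceil\max\{n_k,H_1,\dots,H_{n_k}\}\rceil$. There is a two-armed problem with rewards in $\{-1,0,1\}$ on which one policy has regret at most $1/2$ at every horizon, whereas*
$$\mathrm{Regret}(\pi,n_m)\ge m/1280\quad\text{for all }m\ge1.$$
*In particular, if $H_t\le t$ for all $t$, then $\mathrm{Regret}(\pi,T)\ge\lfloor\log_2T\rfloor/1280$ for all $T$.*

The proof is in Appendix D. The first arm has a possible defect for each $k$, which takes about $n_k$ pulls to detect. Each defect contributes a constant to the expected regret. At any one time, however, the defects together lower the index too little to prompt a test of the second arm.

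## 6. Conclusions

A prior-independent schedule of discount factors can preserve the optimality of the Gittins policy up to a factor $(1+o(1))\log T/\log\log T$, and no better. The schedule $1-1/t$ loses a factor $\Theta(\log T)$, and a fixed lookahead $K$ loses about $T/K$. These are worst cases over priors. They are consistent with the frequentist optimality that Farias and Gutin prove for the uniform prior.

Three questions remain. The leading constant for the schedule $1-1/t$ is determined only between $1.67$ and $2$. The constant for the best equivariant index rule is determined only between $1/3$ and $1$. Finally, we do not know whether an index rule that is not equivariant can have a bounded ratio.

## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** (a) At time $t$, discard all observations, ignore the announcements, and run a policy that attains $L(H)$ on the subsequent rewards. Given the reward distributions, these rewards have their original law. Averaged over the history, this policy therefore costs $L(H)$.

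(b) Let $H'>H$ and $\gamma'=1-1/H'$. Run an optimal policy for $L(\mathbf y;H,K)$. After each pull, restart it from scratch with probability $1-\gamma/\gamma'$, independently of everything else. A run that has pulled an arm $K$ times has access to its mean, so the policy is feasible.

A run reaches its $s$th pull with probability $(\gamma/\gamma')^{s-1}$. Its expected cost, discounted by $\gamma'$ from its start, is thus $L(\mathbf y;H,K)$. The expected discounted number of starts is
$$1+\Big(1-\frac\gamma{\gamma'}\Big)\frac{\gamma'}{1-\gamma'}=\frac{H'}H.$$

(c) Take any policy and let $c_s=\mathsf E\Delta_{\pi_s}$ and $R=\sum_{s\le T}c_s$. Let $s_0\le T$ minimize $c_s$. After time $T$, pull the arm $\pi_{s_0}$ forever. The discounted regret is
$$Hc_{s_0}+\sum_{s\le T}\gamma^{s-1}(c_s-c_{s_0})\le R+(H-T)c_{s_0}.$$
Since $0\le c_{s_0}\le R/T$, this is at most $\max\{1,H/T\}R$. □

**Proof of Lemma 2.** Consider one arm of the relaxed problem against a retirement reward $\lambda$. After the announcement, it is optimal to continue forever if $\mu>\lambda$ and to retire otherwise. By (1), the Gittins index of this arm is therefore its OGI. The index theorem yields an optimal policy $\sigma$ for the relaxed problem that starts with arm $i$. If $K=\infty$, then $\gamma+1/D=1$ and the claim follows.

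Let $K<\infty$. Modify $\sigma$ by inserting one extra pull of arm $i$ immediately after its $K$th pull, and ignore the extra reward. The new policy $\sigma'$ needs $\mu_i$ only after $K+1$ pulls of arm $i$. After its first pull, it is thus a policy for the relaxed problem started at $\mathbf y'$. Its expected cost is consequently at least the left side of the claim.

Couple the policies so that they differ only by the inserted pull. Suppose $\sigma$ makes its $K$th pull of arm $i$ at time $n$. The inserted pull costs $\gamma^n\Delta_i$. Delaying the later pulls does not increase their discounted cost, because gaps are nonnegative. For its first $K$ pulls of arm $i$, the policy $\sigma$ pays at least
$$(\gamma^{n-K}+\dots+\gamma^{n-1})\Delta_i=\gamma^{n-K}D\Delta_i .$$
On every path, $\sigma'$ therefore costs at most $1+\gamma^K/D=\gamma+1/D$ times as much as $\sigma$. □

## Appendix B. Proof of Lemma 3

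### B.1. Two Beta-Bernoulli Arms

All limits are as $\varepsilon\to0$ with $T$ fixed.

*The priors.* For arm 2, we have $f:=\mathsf E(1-\mu_2)=\varepsilon/(1+\varepsilon)$ and $\mathsf E[\mu_2(1-\mu_2)]\le\varepsilon^2$. Applying Markov's inequality separately on $\{\mu_2<1/2\}$ and its complement gives
$$\mathbb P(\mu_2<1-\varepsilon^{3/2})\le2\varepsilon+2\varepsilon^{1/2}\to0.\tag{7}$$

After $t-1$ successes and no failures, arm 1 is in the state $y=\mathrm{Beta}(a+t+1,\kappa\varepsilon)$. The formula for Beta moments gives
$$\mathsf E_y[\mu^s(1-\mu)]\le\varepsilon r(t+s),\tag{8}$$
and the ratio of the two sides tends to one for fixed $s$. This posterior stochastically dominates $\mathrm{Beta}(1,\kappa\varepsilon)$, so
$$\mathbb P_y(\mu\ge1-\varepsilon^2)\ge\varepsilon^{2\kappa\varepsilon}\to1.\tag{9}$$

*The indices.* Fix $t\le T$, drop the subscript $t$ from the schedule, and let $\lambda=1-f/H$. By (2), the unpulled arm 2 has $W(\lambda)\le-f+H(1-\lambda)=0$. Its index is therefore at most $\lambda$.

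For arm 1 in state $y$, stop at the first failure or at $K$, whichever is earlier. Since $\mu-\lambda=f/H-(1-\mu)$,
$$W_y(\lambda)\ge\sum_{0\le s<K}\gamma^s\Big(\frac fH\,\mathsf E_y\mu^s-\mathsf E_y[\mu^s(1-\mu)]\Big)+\gamma^KH\,\mathsf E_y[\mu^{K-1}(\mu-\lambda)^+],$$
where the last term is absent if $K=\infty$. By (8), (9) and (4),
$$\liminf\frac{W_y(\lambda)}\varepsilon\ge\frac DH+\gamma^K-\sum_{0\le s<K}\gamma^sr(t+s)=1-\sum_{0\le s<K}\gamma^sr(t+s)>0 .$$
For small $\varepsilon$, the index of arm 1 thus exceeds $\lambda$. Through time $T$, the policy pulls only arm 1 until that arm first fails.

*The regrets.* By independence, (7) and (8),
$$\mathsf E\Delta_{\pi_t}\ge\mathsf E[\mu_1^{t-1}(\mu_2-\mu_1)^+]\ge(1-o(1))\big(\mathsf E[\mu_1^{t-1}(1-\mu_1)]-\varepsilon^{3/2}\big)=(1-o(1))\,\varepsilon r(t).$$
Now consider pulling arm 2 until it fails and arm 1 afterward. Arm 2 fails within $T$ pulls with probability at most $f+T\varepsilon^2$. The regret is at most the expected number of failures, which is at most $(f+T\varepsilon^2)(1+T\kappa\varepsilon)=(1+o(1))\varepsilon$. This proves (a).

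### B.2. A Common Prior

Take $A>T$ arms. With probability $1-\zeta$, an arm is of type 1 and is distributed like arm 1 above. Otherwise it is of type 2 and is distributed like arm 2, with every reward reduced by $\varepsilon^2$. The first reward reveals the type. An unpulled arm therefore has
$$W=(1-\zeta)W_1+\zeta W_2,$$
where $W_j$ is the function (1) for an unpulled arm known to be of type $j$.

We need the fact that $W$ for a $\mathrm{Beta}(\alpha,\beta)$ arm is nondecreasing in $\alpha$ and nonincreasing in $\beta$. Put $p=\alpha/(\alpha+\beta)$. With lookahead $k$, it satisfies
$$W^{(k)}(\alpha,\beta)=p-\lambda+\gamma\big[p\,U_{k-1}(\alpha+1,\beta)+(1-p)\,U_{k-1}(\alpha,\beta+1)\big],$$
where $U_0=H\,\mathsf E(\mu-\lambda)^+$ and $U_k=(W^{(k)})^+$. The fact follows by induction on $k$, and for $K=\infty$ by taking limits.

Suppose the first arm pulled is of type 1 and has had only successes. By Section B.1, its index $v$ exceeds $\lambda$. Then $W_2(v)<W_2(\lambda)\le0$, and $W_1(v)\le0$ by monotonicity. Every unpulled arm thus has index below $v$, and the policy stays with the first arm. Some other arm is of type 2 with probability $1-(1-\zeta)^{A-1}$. As in Section B.1,
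$$\mathrm{Regret}(\pi,T)\ge(1-o(1))(1-\zeta)\big(1-(1-\zeta)^{A-1}\big)\,\varepsilon\sum_{t\le T}r(t).$$

Compare with the policy that pulls new arms until it meets one of type 2, keeps that arm until it fails, and then pulls only new arms. Its regret is at most the expected total shortfall of its rewards from $1$. Type 1 failures during the search contribute at most $\varepsilon r(1)/\zeta=\varepsilon\zeta$. The type 2 arm contributes at most $\varepsilon+O(\varepsilon^2)$, and the last phase contributes $O(\varepsilon^2)$. Letting $\varepsilon\to0$ and then $A\to\infty$ proves (b). □

## Appendix C. Proof of Lemma 4

*First claim.* Fix $t\le T$ and write $H=H_t$. Choose $d\in(1/(H+1),1)$ and $\lambda\in(1-d,H/(H+1))$. Give arm 1 the prior $\mathrm{Beta}((1-d)/\varepsilon,d/\varepsilon)$ and arm 2 the prior $\mathrm{Beta}(\varepsilon,\varepsilon)$. As $\varepsilon\to0$, every posterior of arm 1 reachable in $t$ pulls concentrates at $1-d$. The prior of arm 2 tends to the uniform law on $\{0,1\}$.

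By (2), for small $\varepsilon$ the index of arm 1 at time $t$ is below $\lambda$. For the unpulled arm 2, take $\tau=1$ after a failure and $\tau=K_t$ after a success. This gives
$$W(\lambda)\ge\tfrac12-\lambda+(H-1)\,\mathsf E[\mu_2(\mu_2-\lambda)]\to\tfrac12\big(H(1-\lambda)-\lambda\big)>0 .$$
So arm 2 is pulled by time $t$ on every path. The regret is therefore at least $\mathsf E\Delta_2\to(1-d)/2$. Always pulling arm 1 has regret $t\,\mathsf E\Delta_1\to td/2$. Hence $\rho_{\rm B}\ge(1-d)/(td)$, which tends to $H/t$ as $d\downarrow1/(H+1)$.

*Second claim.* Let $2\rho_{\rm C}\le t\le T/2$ and $d=2/H_t$. Take $t$ arms, each paying a constant reward. The constant is $d$ with probability $p$, is $-1$ with probability $p$, and is $0$ otherwise. At any time $s\ge t$, an unpulled arm has $W(0)=p(H_sd-1)>0$, so its index is positive.

If one arm pays $-1$ and all the others pay $0$, the policy therefore pulls that arm by time $2t$. Its regret is at least $tp-O(p^2)$. Compare with the policy that pulls arm 1 and moves permanently to arm 2 if arm 1 pays $-1$. Its regret at time $2t$ is at most $p+2t^2dp+O(p^2)$. Letting $p\to0$ gives
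$$1+4t^2/H_t\ge t/\rho_{\rm C}.$$
Since $t/\rho_{\rm C}\ge2$, it follows that $H_t\le8t\rho_{\rm C}$. □

## Appendix D. Proof of Theorem 5

*The problem.* Arm 2 pays a constant, equal to $0$ or $-1$ with equal probability. For $k\ge1$, put
$$w_k=n_k^{-1/3}/8,\qquad d_k=n_k^{-2/3}/8.$$
Since $n_k\ge2^k$, we have $\sum_kw_k<1/2$. Arm 1 is of type $k\ge1$ with probability $w_k$ and of type $0$ otherwise. Type $0$ pays $\pm1$ with equal probability. Type $k$ pays $0$ with probability $1/n_k$. Otherwise it pays $\pm1$ with probabilities $(1\mp d_k)/2$. Its mean lies in $[-d_k,-d_k/2]$.

Pull arm 2 once, keep it if it pays $0$, and otherwise use arm 1 forever. This policy pulls a best arm from time 2 onward, so its regret is at most $1/2$.

*A likely event.* Let $S_j$ be the sum of the first $j$ rewards of arm 1. Let $E_n$ be the event that its first $n$ rewards are nonzero and that $S_j\ge-4j^{2/3}$ for all $j\le n$.

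Under type $k$, the first $n_k$ rewards are nonzero with probability at least $1/4$. Given this, $S_j$ has mean $-jd_k\ge-j^{2/3}$ for $j\le n_k$. Hoeffding's inequality gives
$$\mathbb P(E_{n_k}\mid\text{type }k)\ge\frac14\Big(1-\sum_{j\ge1}e^{-4.5j^{1/3}}\Big)\ge\frac14\Big(1-\frac6{4.5^3}\Big)>\frac15.\tag{10}$$
For any $n$, put $x=n/n_k$. On $E_n$, the likelihood ratio of type $k$ to type $0$ is at most
$$\exp(-x-d_kS_n)\le\exp(-x+x^{2/3}/2)\le2e^{-x/2}.\tag{11}$$

*The policy stays with arm 1.* Suppose only arm 1 has been pulled before time $t$ and $E_{t-1}$ holds. Let $\lambda=-1/(2H_t)$. By (2), the index of arm 2 is at most $\lambda$.

For arm 1, stop at the first zero reward or at $K_t$, whichever is earlier. The expected payoff in (1) is $1/2$ under type $0$. Under type $k$, it is at least $-d_k\min\{n_k,H_t\}$. We have $w_kd_k=1/(64n_k)$. By (11), a positive multiple of $W(\lambda)$ is therefore at least
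$$\frac14-\frac1{32}\sum_{k\ge1}\min\Big\{1,\frac{H_t}{n_k}\Big\}\,e^{-(t-1)/(2n_k)}.$$

Let $j$ be least with $n_j\ge t$. For $k<j$, we have $t-1\ge2^{j-1-k}n_k$, so these terms sum to at most $\sum_{i\ge0}e^{-2^{i-1}}<2$. The term $k=j$ is at most $1$. The terms $k>j$ sum to at most $1$, because $H_t\le n_{j+1}/2$. The display is thus at least $1/8$, and arm 1 has the larger index. By induction, on $E_{t-1}$ the policy pulls only arm 1 through time $t$.

*The regret.* For $k\le m$, consider the event that arm 2 pays $0$, arm 1 is of type $k$, and $E_{n_k}$ holds. These events are disjoint. By (10), the $k$th has probability at least $w_k/10$. On it, the gaps of the first $n_k$ pulls sum to at least $n_kd_k/2$. Hence
$$\mathrm{Regret}(\pi,n_m)\ge\sum_{k\le m}\frac{w_kn_kd_k}{20}=\frac m{1280}.$$
If $H_t\le t$ for all $t$, then $n_k=2^k$, which gives the last claim. □

## References

Atsidakou A, Kveton B, Katariya S, Caramanis C, Sanghavi S (2023) Finite-time logarithmic Bayes regret upper bounds. *Adv. Neural Inform. Processing Systems* 36.

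Azar Y, Bartal Y, Feuerstein E, Fiat A, Leonardi S, Rosén A (1999) On capital investment. *Algorithmica* 25(1):22–36.

Besson L, Kaufmann E (2018) What doubling tricks can and can't do for multi-armed bandits. arXiv:1803.06971.

Brown DB, Smith JE, Sun P (2010) Information relaxations and duality in stochastic dynamic programs. *Oper. Res.* 58(4):785–801.

Chang F, Lai TL (1987) Optimal stopping and dynamic allocation. *Adv. Appl. Probab.* 19(4):829–853.

Chrobak M, Kenyon-Mathieu C (2006) Competitiveness via doubling. *SIGACT News* 37(4):115–126.

Farias VF, Gutin E (2022) Optimistic Gittins indices. *Oper. Res.* 70(6):3432–3456.

Gittins JC (1979) Bandit processes and dynamic allocation indices. *J. Royal Statist. Soc. B* 41(2):148–177.

Goel A, Khanna S, Null B (2009) The ratio index for budgeted learning, with applications. *Proc. ACM-SIAM Sympos. Discrete Algorithms*. arXiv:0810.0558.

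Gore A, Kalyanakrishnan S (2026) Local indices are not enough: Synchrony and global information in bandit algorithms. arXiv:2611.33056.

Grüne L, Rantzer A (2008) On the infinite horizon performance of receding horizon controllers. *IEEE Trans. Automatic Control* 53(9):2100–2111.

Guha S, Munagala K (2013) Approximation algorithms for Bayesian multi-armed bandit problems. arXiv:1306.3525.

Guha S, Munagala K (2014) Stochastic regret minimization via Thompson sampling. *Proc. Conf. on Learning Theory*.

Kaufmann E (2018) On Bayesian index policies for sequential resource allocation. *Ann. Statist.* 46(2):842–865.

Lai TL (1987) Adaptive treatment allocation and the multi-armed bandit problem. *Ann. Statist.* 15(3):1091–1114.

Lai TL, Robbins H (1985) Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6(1):4–22.

Lattimore T (2016) Regret analysis of the finite-horizon Gittins index strategy for multi-armed bandits. *Proc. Conf. on Learning Theory*.

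Russo D (2021) A note on the equivalence of upper confidence bounds and Gittins indices for patient agents. *Oper. Res.* 69(1):273–278.

Sellke M, Valiant G (2026) Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389.

Varaiya P, Walrand J, Buyukkoc C (1985) Extensions of the multiarmed bandit problem: The discounted case. *IEEE Trans. Automatic Control* 30(5):426–439.

Weitzman ML (1979) Optimal search for the best alternative. *Econometrica* 47(3):641–654.
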